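\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M_\eps}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}

\title{The exact order of error in the Stam and Shannon inequalities under Rosenblatt dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two real random variables with bounded variances and Rosenblatt coefficient at most $\eps$, and add an independent standard normal to each. We show that, as $\eps\to0$, the largest possible error in Stam's Fisher information inequality has order exactly $\eps^{8/9}(\log 1/\eps)^{-2/9}$. The previous bound, due to Johnson, allowed any exponent below $1/3$. For the entropy power inequality the exact order is much smaller, namely $\eps\log(1/\eps)$. We also treat higher moments, and show that without a moment bound the error in Stam's inequality is governed by absolute regularity instead.
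\end{abstract}

\section{Introduction and notation}

Normalised addition of independent random variables lowers Fisher information and raises entropy. These inequalities of Stam and Shannon \cite{stam}, \cite{blachman} drive Barron's proof \cite{barron} of the Central Limit Theorem. To carry the method over to mixing sequences, Johnson \cite{johnson} showed that Stam's inequality survives for normally perturbed variables, up to a power of their $\alpha$-mixing coefficient. We ask how large the error can really be, and whether it is the same for Fisher information and for entropy.

Other work on dependent summands measures dependence differently. Takano \cite{takano}, Johnson \cite{johnson2} and Rioul \cite{rioul} give sufficient conditions for forms of the entropy power inequality. Anantharam, Jog and Nair \cite{ajn} and Aras and Courtade \cite{aras} obtain inequalities involving mutual information, and Madiman, Melbourne and Roberto \cite{mmr} express the error through Fisher informations along a Gaussian flow. As far as we know, the bound of \cite{johnson} in terms of $\alpha$ has not been improved, and no lower bound has been given.

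\begin{definition}
The Rosenblatt coefficient of $S$ and $T$ is
$$\alpha(S,T)=\sup_{A,A'}|\pr(S\in A,T\in A')-\pr(S\in A)\pr(T\in A')|.$$
For fixed $k\ge2$ and $K>0$, let $\M$ be the class of real pairs $(S,T)$ with $\E|S|^k\le K$, $\E|T|^k\le K$ and $\alpha(S,T)\le\eps$.
\end{definition}

Fix $a,b>0$ with $a^2+b^2=1$. Let $Z_1,Z_2$ be standard normals, with density $\varphi$, independent of each other and of $(S,T)$. Put
$$X=S+Z_1,\qquad Y=T+Z_2,\qquad W=aX+bY,\qquad Z=aZ_1+bZ_2.$$
Any other fixed noise variance reduces to this case by scaling. For a variable $U$ with density $p_U$, we write $\rho_U=p_U'/p_U$ for the score, $J(U)=\E\rho_U(U)^2$ for the Fisher information and $h(U)=-\E\log p_U(U)$ for the entropy. We omit the arguments of scores inside expectations.

\begin{definition}
The Stam and Shannon deficits are
$$\delta_J=a^2J(X)+b^2J(Y)-J(W),\qquad \delta_h=h(W)-a^2h(X)-b^2h(Y).$$
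We also set $D(x,y)=a\rho_X(x)+b\rho_Y(y)-\rho_W(ax+by)$ and $\Delta=\E D(X,Y)^2$.
\end{definition}

These quantities are unchanged by shifts, so $k=2$ is the case of bounded variances. For independent pairs, $\delta_J=\Delta\ge0$ and $\delta_h\ge0$. Theorem 2.2 of \cite{johnson} gives $\Delta-\delta_J\le C_s\eps^s$ on $\M$ for each $s<k/(k+4)$. Throughout we write
$$\ell=\log(1/\eps),\qquad \gamma=\frac{4k}{4k+1},\qquad \eta=\eps^{\gamma}\ell^{-\gamma/4}.$$
For $k=2$ this is $\eta=\eps^{8/9}\ell^{-2/9}$. Our main results are the following.

\begin{theorem}\label{thm:stam}
Let $0\le\theta<1$. There are $c,C>0$, depending on $k,K,a,\theta$, such that for all sufficiently small $\eps$,
$$c\,\eta\le\sup_{\M}\,(\theta\Delta-\delta_J)\le C\eta.$$
For $\theta=1$ the supremum lies between $c\eta$ and $C\eps^\gamma\ell$.
\end{theorem}

The case $\theta=0$ is Stam's inequality. The case $\theta=1$ is the form used in \cite{johnson}; there we find the exponent but leave the power of the logarithm open.

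\begin{theorem}\label{thm:shannon}
There are $c,C>0$, depending on $k,K,a$, such that for all sufficiently small $\eps$,
$$c\,\eps\ell\le\sup_{\M}\,(-\delta_h)\le C\eps\ell.$$
\end{theorem}

The proofs of the upper bounds are uniform when $\min(a,b)$ is bounded away from zero. This gives the familiar forms of the two inequalities.

\begin{corollary}
For $(S,T)\in\M$ and $\eps$ sufficiently small, with $C=C(k,K)$,
$$\frac1{J(X+Y)}\ge\frac1{J(X)}+\frac1{J(Y)}-C\eta,\qquad
e^{2h(X+Y)}\ge e^{2h(X)}+e^{2h(Y)}-C\eps\ell.$$
Both error terms are of the best possible order.
\end{corollary}

\begin{proof}
Choose $a^2/b^2=J(Y)/J(X)$ in the first case and $a^2/b^2=e^{2h(X)-2h(Y)}$ in the second. The noise and the moment bound keep these ratios in a compact subset of $(0,\infty)$. Apply the theorems to $X/a$ and $Y/b$, absorbing the surplus noise into $S/a$ and $T/b$; this enlarges $K$ but not $\alpha$. For optimality, take the examples of Section \ref{sec:examples} with $a=b$, in which $J(X)=J(Y)$ and $h(X)=h(Y)$.
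\end{proof}

The rate $\eta$ comes from the joint tail. Both variables can be of size $B$ with probability about $B^{-2k}$. A quasirandom coupling of $N$ cells in that region can raise $J(W)$ by this amount, while contributing only $B^{-2k}N^{-1/2}$ to $\alpha$. The gain matters only if Stam's inequality is almost an equality, and this limits $N$ to about $B/\sqrt\ell$. For entropy, near equality excludes such a tail altogether.

Without a moment bound, small $\alpha$ does not make the error small (see Section \ref{sec:examples}). The relevant quantity is then the coefficient of absolute regularity
$$\beta(\mathcal A,\mathcal B)=\sup\tfrac12\sum_{i,j}|\pr(A_i\cap B_j)-\pr(A_i)\pr(B_j)|,$$
where the supremum is over finite partitions in the $\sigma$-fields $\mathcal A$ and $\mathcal B$.

\begin{theorem}\label{thm:beta}
Let $\beta=\beta(\mathcal A,\mathcal B)>0$, and let $U_1,U_2$ be uniform variables independent of each other and of $\mathcal A\vee\mathcal B$. As $S$ and $T$ range over all real variables measurable in $\mathcal A\vee\sigma(U_1)$ and $\mathcal B\vee\sigma(U_2)$ respectively,
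$$\frac{a^2\beta^2}{2\pi}\le\sup(-\delta_J)\le C\beta\log(e/\beta),$$
where $C$ is an absolute constant.
\end{theorem}

From now on $\eps$ is sufficiently small, and $c,C$ denote positive constants which may change from line to line.

\section{Fisher information of a dependent sum}

We first collect the standard facts that we need about mixing and about normal perturbations.

\begin{lemma}[Ibragimov \cite{ibragimov}; Dehling and Philipp \cite{dp}]\label{lem:cov}
For bounded real functions,
$|\cov(f(S),g(T))|\le4\alpha(S,T)\|f\|_\infty\|g\|_\infty$.
For bounded measurable maps $u,v$ into a separable real Hilbert space, and an absolute constant $C$,
$$|\E\langle u_S,v_T\rangle-\langle\E u_S,\E v_T\rangle|\le C\alpha(S,T)\sup_s\|u_s\|\sup_t\|v_t\|.$$
\end{lemma}

The second bound is a form of Grothendieck's inequality. We also use the fact that adding independent noises to $S$ and $T$ does not increase $\alpha$.

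\begin{lemma}\label{lem:heat}
Let $q$ be the convolution of a probability law on $\R$ or $\R^2$ with the standard normal density. Then $\log q(x)+|x|^2/2$ is convex, $|\nabla\log q|^2\le2\log(1/q)$, and
\begin{equation}\label{eq:harnack}
q(x+u)\ge q(x)\exp\Big(-2|u|\sqrt{\log(1/q(x))}-|u|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
The first function is the logarithm of a Laplace transform, hence convex. Thus
$$0\ge\log q(x+u)\ge\log q(x)+u\cdot\nabla\log q(x)-|u|^2/2,$$
and $u=\nabla\log q(x)$ gives the gradient bound. It follows that $\sqrt{\log(1/q)}$ is $1$-Lipschitz, which gives \eqref{eq:harnack}.
\end{proof}

Let $p$ be the joint density of $(X,Y)$ and let $\rho_i=\partial_i\log p$. Differentiating the normal kernel gives
$$\rho_i=-\E[Z_i\mid X,Y],\quad \rho_X=-\E[Z_1\mid X],\quad \rho_Y=-\E[Z_2\mid Y],\quad \rho_W=-\E[Z\mid W].$$
Since $e^{z^2/4}\varphi(z)$ is $\sqrt2$ times the $N(0,2)$ density, Jensen's inequality yields an exponential version of Lemma 3.3 of \cite{johnson}:
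\begin{equation}\label{eq:exp}
\begin{aligned}
\E[e^{\rho_1^2/4};X\in A,Y\in A']&\le\sqrt2\,\pr(S+\sqrt2Z_1\in A,\ Y\in A'),\\
\E[e^{\rho_X^2/4};X\in A]&\le\sqrt2\,\pr(S+\sqrt2Z_1\in A).
\end{aligned}
\end{equation}
In the same way, each of the five scores satisfies $\E e^{\rho^2/4}\le\sqrt2$. If $\Theta$ is the sum of their moduli, we may therefore fix $\lambda_*=C\sqrt\ell$ such that
\begin{equation}\label{eq:trunc}
\E[\Theta^2;\Theta>\lambda_*]\le\eps.
\end{equation}
Scores have mean zero, so truncation at $\lambda_*$ and Lemma \ref{lem:cov} show that whenever $\alpha(S,T)\le\eps$,
\begin{equation}\label{eq:cross}
|\E\rho_X\rho_Y|\le C\eps\ell.
\end{equation}

Put $m_1=\rho_1-\rho_X$, $m_2=\rho_2-\rho_Y$ and $M=am_1+bm_2$. The next identity is a rearrangement of Proposition 3.2 of \cite{johnson}. The idea of comparing $\E M^2$ with $\E\rho_X\rho_Y$ is Takano's \cite{takano}.

\begin{lemma}\label{lem:identity}
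We have $\delta_J=\Delta+2\E MD+2ab\,\E\rho_X\rho_Y$. Consequently, if $\alpha(S,T)\le\eps$ and $0\le\theta<1$, then
\begin{equation}\label{eq:basic}
\theta\Delta-\delta_J\le\frac{\E m_1^2+\E m_2^2}{1-\theta}+C\eps\ell.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda=a\rho_X+b\rho_Y$, $\Sigma=\Lambda+M=-\E[Z\mid X,Y]$ and $J_0=a^2J(X)+b^2J(Y)$. Then $\E\Sigma\rho_W=J(W)$. Also $\E\Sigma\Lambda=J_0$, because $Z_1$ is independent of $Y$ and $Z_2$ of $X$. Hence
$$\Delta+2\E MD=\E(\Sigma-\rho_W)^2-\E(\Sigma-\Lambda)^2=2J_0-\E\Lambda^2-J(W),$$
and $\E\Lambda^2=J_0+2ab\,\E\rho_X\rho_Y$. For \eqref{eq:basic}, use \eqref{eq:cross}, the bound $M^2\le m_1^2+m_2^2$, and $2|MD|\le(1-\theta)D^2+M^2/(1-\theta)$.
\end{proof}

The critical radius is $B=(\ell^{1/4}/\eps)^{2/(4k+1)}$. It satisfies
\begin{equation}\label{eq:B}
B^{-2k}=\eps\big(B/\sqrt\ell\big)^{1/2}=\eta,\qquad B^{-2k-1/2}\le\eps.
\end{equation}
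We need two estimates, whose proofs occupy Section \ref{sec:scores}.

\begin{proposition}\label{prop:crude}
On $\M$ we have $\E|m_i|\Theta\le C\eps^\gamma\ell$ for $i=1,2$.
\end{proposition}

\begin{proposition}\label{prop:fine}
If $(S,T)\in\M$ and $\Delta\le B^{-2k+1/8}$, then $\E m_i^2\le C\eta$ for $i=1,2$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:stam}, upper bounds]
Since $|D|\le\Theta$, Lemma \ref{lem:identity}, \eqref{eq:cross} and Proposition \ref{prop:crude} give $\Delta-\delta_J\le C\eps^\gamma\ell$. This is the case $\theta=1$.

Now let $\theta<1$. We may suppose that $\theta\Delta-\delta_J>0$. Then $(1-\theta)\Delta<\Delta-\delta_J\le C\eps^\gamma\ell$, so $\Delta\le B^{-2k+1/8}$ for small $\eps$. Proposition \ref{prop:fine} and \eqref{eq:basic} finish the proof, as $\eps\ell=o(\eta)$.
\end{proof}

\section{Proof of the score estimates}\label{sec:scores}

For a variable with $N$ values, $\beta$ exceeds $\alpha$ by a factor of at most order $\sqrt N$; see Bradley \cite{bradley}. Our first lemma is an analogue for scores, in which Lebesgue measure $|A|$ counts the values.

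\begin{lemma}\label{lem:root}
Let $\alpha(S,T)\le\eps$ and $\lambda\ge1$. If $|\rho_X|\le\lambda$ on $A$, then
$$\E[|m_1|;X\in A,Y\in A']\le C\lambda\eps\min(|A|,|A'|)^{1/2}.$$
\end{lemma}

\begin{proof}
Put $\psi(x,s)=(s-x-\rho_X(x))\varphi(x-s)$. Then $\E\psi(x,S)=0$ and $p(x,y)m_1(x,y)=\E\psi(x,S)\varphi(y-T)$. With $G=\sgn(m_1)1_{A\times A'}$, the quantity to be bounded is
\begin{equation}\label{eq:dual}
\E\iint G(x,y)\psi(x,S)\varphi(y-T)\,dx\,dy.
\end{equation}
This equals $\E\langle u_S,v_T\rangle$ in $L^2(A)$, where
$$u_s=\psi(\cdot,s),\qquad v_t=\int G(\cdot,y)\varphi(y-t)\,dy,$$
and here $\|u_s\|\le C\lambda$ and $\|v_t\|\le|A|^{1/2}$. It also equals $\E\langle u_S,v_T\rangle$ in $L^2(A')$, where
$$u_s=\int G(x,\cdot)\psi(x,s)\,dx,\qquad v_t=\varphi(\cdot-t),$$
and now $\|u_s\|\le2\lambda|A'|^{1/2}$ and $\|v_t\|\le1$. In both cases $\E u_S=0$, and Lemma \ref{lem:cov} applies.
\end{proof}

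Write $Q_R$ for the event $\{|X|>R,|Y|>R\}$.

\begin{proof}[Proof of Proposition \ref{prop:crude}]
By symmetry take $i=1$. For $R\ge1$, \eqref{eq:trunc} and two applications of Lemma \ref{lem:root} give
\begin{equation}\label{eq:inner}
\E[|m_1|\Theta;Q_R^c]\le\eps+\lambda_*\E[|m_1|;|\rho_X|\le\lambda_*,Q_R^c]\le C\eps\ell\sqrt R.
\end{equation}
Since $\pr(Q_R)\le CR^{-2k}+\eps$, the event $Q_R$ contributes at most $C\ell(R^{-2k}+\eps)$. Take $R=\eps^{-2/(4k+1)}$.
\end{proof}

To improve the logarithm we must show that $X$ lives on a sparse set. Proposition 2.6 of \cite{johnson} uses a lower bound on the joint density to pass from small $\Delta$ to nearly linear scores. We use a local form of that idea, which remains valid far out in the tail. Write $L=\log p_X$.

\begin{lemma}\label{lem:concave}
There are constants $H\ge1$, $c_0>0$ and a symmetric probability density $\omega$ on $[-H,H]$ with the following properties, whenever $\E|S|^k,\E|T|^k\le K$. We have $\pr(|Y|\le H)\ge1/2$. The function $\bar L=L*\omega$ satisfies $L\le\bar L+H^2/2$, and for every $x$,
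$$\iint_{[x-H,x+H]\times[-H,H]}D^2\le c_0\quad\Longrightarrow\quad\bar L''(x)\le-c_0,$$
the integral being with respect to Lebesgue measure.
\end{lemma}

\begin{proof}
Let $L_Y=\log p_Y$. By the moment bound, $p_Y\ge c$ on $[-1,1]$ and $p_Y(y)\to0$ as $|y|\to\infty$, uniformly in the law of $T$. So there is a constant $u>0$ with
$$2L_Y(y)-L_Y(y+u)-L_Y(y-u)\ge2\qquad(|y|\le1).$$
Put $u_1=au/b$ and $u_2=bu/a$. Let $\omega$ be the convolution of the uniform densities on $[-u_i/2,u_i/2]$, $i=1,2$. Choose $H\ge u_1+u_2+u+1$ so large that $\pr(|Y|\le H)\ge1/2$. The bound $L\le\bar L+H^2/2$ follows from Jensen's inequality and the convexity in Lemma \ref{lem:heat}.

Let $F(x,y)=L(x)+L_Y(y)$, $e=(a,b)$ and $w=(u_2,-u)$. The derivative of $F$ in direction $e$ is $D+\rho_W(ax+by)$, and the last term is unchanged by translation through $w$. So, with $s=u/b$,
$$F(z+se+w)-F(z+w)-F(z+se)+F(z)=\int_0^s\big[D(z+te+w)-D(z+te)\big]\,dt.$$
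At $z=(x-(u_1+u_2)/2,y)$ the left side equals
$$u^2\bar L''(x)+2L_Y(y)-L_Y(y+u)-L_Y(y-u).$$
Average over $|y|\le1$. The map $(y,t)\mapsto z+te$ has Jacobian of modulus $a$, so by Cauchy--Schwarz,
$$u^2\bar L''(x)+2\le\frac1a\iint_{[x-H,x+H]\times[-H,H]}|D|\le\frac{2H\sqrt{c_0}}a.$$
It suffices to take $c_0=\min(u^{-2},a^2/(4H^2))$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Under the hypotheses of Proposition \ref{prop:fine}, there is a Borel function $d:\R\to[0,\infty]$ such that for $\sqrt B\le R\le B$ and $\lambda\ge1$,
\begin{align}
|\{x:|x|\le2R,\ d(x)\le\lambda\}|&\le C\lambda R/\sqrt\ell,\label{eq:size}\\
\pr(Q_R,\ |X|\le2R,\ d(X)>\lambda)&\le Ce^{-c\lambda^2}R^{-2k}+C\eps.\label{eq:miss}
\end{align}
\end{lemma}

\begin{proof}
Partition $\R$ into intervals $I$ of length $r=c_1\sqrt\ell$, where $c_1$ is a small constant chosen below. Let $I^+$ be the closed $H$-neighbourhood of $I$, and let $P_I=\max_{I^+}p_X$. Call $I$ good if $\iint_{I^+\times[-H,H]}D^2\le c_0$, and bad otherwise. On a good interval put $d(x)=|x-x_I|$, where $x_I$ maximises $\bar L$ over the closure of $I$. On a bad interval put $d=\infty$. Then \eqref{eq:size} is immediate.

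On a good interval, Lemma \ref{lem:concave} gives $\bar L(x)\le\bar L(x_I)-c_0d(x)^2/2$. Since $\bar L(x_I)\le\log P_I$, we obtain $p_X(x)\le CP_Ie^{-c_0d(x)^2/2}$ there. Next consider $\sum_I\max_{x\in I^+}\varphi(x-s)$, summed over the intervals meeting $\{|x|>R\}$. This is at most $C$ for all $s$, and at most $Ce^{-cR^2}$ for $|s|\le R/2$. Averaging over $s=S$ shows that these intervals have $\sum P_I\le CR^{-k}$. Hence
\begin{equation}\label{eq:good}
\pr(|X|>R,\ \lambda<d(X)<\infty)\le Ce^{-c\lambda^2}R^{-k}.
\end{equation}

Now let $I$ be bad, with $P_I\ge16\eps$. By Lemma \ref{lem:cov},
$$\int_{-H}^Hp(x,y)\,dy\ge\tfrac12p_X(x)-4\eps.$$
So $p\ge P_I/(8H)\ge\eps^2$ at some point of $I^+\times[-H,H]$. This rectangle has diameter at most $2r$. By \eqref{eq:harnack}, throughout the rectangle,
$$p\ge\frac{P_I}{8H}\exp\big(-4r\sqrt{2\ell}-4r^2\big)\ge P_IB^{-1/8},$$
provided $c_1$ is small enough, because $\log B\ge2\ell/(4k+1)$. The rectangle therefore contributes at least $c_0P_IB^{-1/8}$ to $\Delta=\iint D^2p$. No point lies in more than two rectangles, so these bad intervals have total probability at most
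$$r\sum P_I\le CrB^{1/8}\Delta\le CB^{-2k+1/2}.$$
On the other bad intervals $p_X<16\eps$. Thus
\begin{equation}\label{eq:bad}
\pr(|X|\le2R,\ d(X)=\infty)\le CB^{-2k+1/2}+CR\eps.
\end{equation}

To bound the probability in \eqref{eq:miss}, add \eqref{eq:good} and \eqref{eq:bad}, multiply by $\pr(|Y|>R)\le CR^{-k}$, and add $\eps$. Since $R^{-k}\le1/B$ and $R^{1-k}\le1$, the terms coming from \eqref{eq:bad} are $O(\eps)$ by \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fine}]
By symmetry take $i=1$. From \eqref{eq:exp}, the moment bound and the definition of $\alpha$, for $R\ge1$ and $\lambda\ge0$,
\begin{equation}\label{eq:tail1}
\pr(Q_R,\ |m_1|+|\rho_X|>\lambda)\le Ce^{-c\lambda^2}R^{-2k}+C\eps.
\end{equation}
Integrating this tail up to $\lambda_*$, and using \eqref{eq:trunc} beyond it, gives
\begin{equation}\label{eq:tail2}
\E[m_1^2;Q_R,\ |m_1|>\lambda]\le Ce^{-c\lambda^2}R^{-2k}+C\eps\ell.
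\end{equation}
In particular $Q_B$ contributes $O(\eta)$ to $\E m_1^2$. By \eqref{eq:inner}, the complement of $Q_{2\sqrt B}$ contributes at most $C\eps\ell B^{1/4}=o(\eta)$.

The rest is covered by the events $Q_R\cap\{|X|\le2R\}$ and $Q_R\cap\{|Y|\le2R\}$, where $R=2^{-j}B\ge\sqrt B$ and $j\ge1$. There are $O(\ell)$ such $j$. For an event $\Omega$ of the first kind,
\begin{align*}
\E[m_1^2;\Omega]\le{}&j\,\E[|m_1|;\Omega,\ |\rho_X|\le j,\ d(X)\le j]\\
&+j^2\,\pr(\Omega,\ \max(|\rho_X|,d(X))>j)+\E[m_1^2;Q_R,\ |m_1|>j].
\end{align*}
By Lemma \ref{lem:root} and \eqref{eq:size}, the first term is at most $Cj^2\eps(jR/\sqrt\ell)^{1/2}$. We bound the others by \eqref{eq:miss}, \eqref{eq:tail1} and \eqref{eq:tail2}. In view of \eqref{eq:B},
$$\E[m_1^2;\Omega]\le C\eta\big(j^{5/2}2^{-j/2}+j^24^{kj}e^{-cj^2}\big)+C\eps\ell^2.$$
Events of the second kind obey the same bound: apply Lemma \ref{lem:sparse} to $Y$, and use the resulting sparse set as $A'$ in Lemma \ref{lem:root}. The sum over $j$ is at most $C\eta+C\eps\ell^3=O(\eta)$.
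\end{proof}

\section{Control of the entropy}

Let $S',T'$ be independent, with the laws of $S,T$. Write $W'$ and $\delta_h'$ for the corresponding sum and deficit, so that $\delta_h'\ge0$ and
\begin{equation}\label{eq:compare}
\delta_h=\delta_h'-\big(h(W')-h(W)\big).
\end{equation}

\begin{lemma}\label{lem:entropy}
For $(S,T)\in\M$ and $R\ge1$,
$$h(W')-h(W)\le C\eps(\ell+R\sqrt\ell)+C\ell\,\pr(|S|>R)\,\pr(|T|>R).$$
\end{lemma}

\begin{proof}
Let $G=\max(\log p_W,-4\ell)$, so that $h(W)\ge-\E G(W)$. The function $q(w)=\max\{p_W(w),\eps^2/(1+w^2)\}$ has integral at most $1+\pi\eps^2$, and $\log q(w)\ge G(w)-\eps^2(1+w^2)$. By positivity of relative entropy, $h(W')\le-\E G(W')+C\eps^2$. With $g=G*\varphi$, we deduce that
$$h(W')-h(W)\le\E g(aS+bT)-\E g(aS'+bT')+C\eps^2.$$
Here $|g|\le4\ell$, and $|g'|\le\sqrt{8\ell}$ by Lemma \ref{lem:heat}.

On the region $|s|\le R$, write
$$g(as+bt)=g(bt)+a\int_0^sg'(az+bt)\,dz.$$
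This is a superposition of products of a function of $s$ and a function of $t$. By Lemma \ref{lem:cov}, the region contributes at most $4\eps(4\ell+2R\sqrt{8\ell})$ to the difference of expectations. The region $\{|s|>R,|t|\le R\}$ is treated in the same way, with the variables exchanged. The remaining region has probability at most $\pr(|S|>R)\pr(|T|>R)+\eps$ under either law.
\end{proof}

We want to take $R$ of order $\sqrt\ell$, which the moment bound alone does not allow. A stability property of the independent case supplies what is missing. For stability in $L^1$, see El Fartass, Gavalakis and Kontoyiannis \cite{egk}; we need a tail estimate with exponent greater than $1/2$.

\begin{lemma}\label{lem:tails}
There is a constant $C_0$ such that the following holds for all sufficiently small $\delta>0$. If $S,T$ are independent, $\E|S|^k,\E|T|^k\le K$ and $\delta_h\le\delta$, then
$$\pr\big(|S|>C_0\sqrt{\log(1/\delta)}\big)\le\delta^{2/3},$$
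and likewise for $T$.
\end{lemma}

\begin{proof}
For $t\ge1$, let $\Delta_t$ be the value of $\Delta$ for the pair $(S/\sqrt t,T/\sqrt t)$, which obeys the same moment bound. By de Bruijn's identity $\frac{d}{dt}h(U+\sqrt tZ)=\frac12J(U+\sqrt tZ)$, the Shannon deficit at noise variance $t$ has derivative $-\Delta_t/(2t)$. That deficit is nonnegative, so $\int_1^\infty\Delta_t\,dt/t\le2\delta$. Hence each interval $[t_0,1.01t_0]$ with $t_0\ge1$ contains a $t$ with $\Delta_t\le C\delta$.

Put $\lambda=\log(1/\delta)$ and $C_0=3/\sqrt{c_0}$, and fix $x\ge C_0\sqrt\lambda$. Define
$$f_t(z)=\E e^{-(z-S)^2/(2t)},\qquad\mu(t)=\min_{0\le z\le x}f_t(z).$$
Then $\mu$ is continuous and increases to $1$. Jensen's inequality gives $\mu(st)^s\le\mu(t)$ for $s\ge1$. Let $t_0$ be the least $t\ge1$ with $\mu(t)\ge\delta^{0.9}$, and pick $t\in[t_0,1.01t_0]$ with $\Delta_t\le C\delta$. We now use $L,\bar L,D$ for the rescaled pair, and put $y=x/\sqrt t$. Thus $e^{L(z/\sqrt t)}=f_t(z)/\sqrt{2\pi}$.

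By Lemma \ref{lem:heat}, $L\ge-0.95\lambda$ on $[-H,y+H]$, and hence $|L-\bar L|\le C\sqrt\lambda$ on $[0,y]$. By independence, the joint density is at least $c\delta^{0.95}$ on $[-H,y+H]\times[-H,H]$. The integral of $D^2$ over this rectangle is therefore at most $C\delta^{0.05}$, and Lemma \ref{lem:concave} gives $\bar L''\le-c_0$ on $[0,y]$. Since $-\lambda\le\bar L\le0$ there, comparison of the midpoint with the endpoints gives
$$y^2\le8\lambda/c_0.$$

Our choice of $C_0$ now rules out $t_0=1$. So $\mu(t_0)=\delta^{0.9}$, and $\mu(t)\le\delta^{0.9/1.01}\le\delta^{0.89}$. It follows that $\min_{[0,y]}\bar L\le-0.89\lambda+C\sqrt\lambda$. By concavity this minimum is attained at an endpoint. As $\bar L(0)\ge-C$, that endpoint is $y$, and so $L(y)\le-0.88\lambda$. For a small constant $\kappa>0$, we conclude that
$$\pr(|S-x|\le\kappa x)\le e^{\kappa^2y^2/2}f_t(x)\le\delta^{0.8}.$$
The range $[C_0\sqrt\lambda,1/\delta]$ is covered by $O(\lambda)$ such intervals. The negative half-line is handled by considering $(-S,-T)$, and $\pr(|S|>1/\delta)\le K\delta^2$. The total is at most $\delta^{2/3}$ for small $\delta$. The argument for $T$ is symmetric, after enlarging $C_0$ if necessary.
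\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shannon}, upper bound]
We may suppose that $\delta_h<0$. Then \eqref{eq:compare} and Lemma \ref{lem:entropy}, with $R=\eps^{-1/2}$, give $\delta_h'\le\eps^{1/3}$. Put $\delta=\max(\delta_h',\eps)$ and apply Lemma \ref{lem:tails} to $(S',T')$. A second use of Lemma \ref{lem:entropy}, with $R=C_0\sqrt{\log(1/\delta)}\le C_0\sqrt\ell$, gives
$$h(W')-h(W)\le C\eps\ell+C\ell\delta^{4/3}\le C\eps\ell+\delta,$$
because $\ell\delta^{1/3}\le\ell\eps^{1/9}\to0$. Since $\delta\le\delta_h'+\eps$, \eqref{eq:compare} yields $\delta_h\ge-C\eps\ell$.
\end{proof}

\section{Construction of extremal pairs}\label{sec:examples}

Our examples for Fisher information start from widely separated normal bumps of equal variance. Such mixtures are familiar as near-extremisers of the logarithmic Sobolev inequality \cite{els}. We couple the bumps through the Legendre symbol, as in the quasirandom Paley graphs \cite{cgw}.

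\begin{lemma}\label{lem:bumps}
Let $W=\Gamma\nu+V$, where $\Gamma\ge1$, $\nu$ is integer valued, $V=\sigma(a\xi+b\zeta)+Z$ with $0<\sigma\le1$, and $Z$ is independent of $(\nu,\xi,\zeta)$. Suppose that, given $\nu$, the pair $(\xi,\zeta)$ has density at most $2\varphi(x)\varphi(y)$. Then, with absolute constants,
$$J(W)\ge\E\frac1{\var(V\mid\nu)}-Ce^{-c\Gamma^2}.$$
\end{lemma}

\begin{proof}
Let $\mu_n$ and $v_n$ be the mean and variance of $V$ given $\nu=n$, so that $|\mu_n|\le C$ and $v_n\ge1$. Put $g(w)=(w-\Gamma n-\mu_n)/v_n$, where $n$ is the integer nearest to $w/\Gamma$, and put $g(w)=0$ if $\pr(\nu=n)=0$. Since $\rho_W=-\E[Z\mid W]$,
$$J(W)\ge\E[2Zg(W)-g(W)^2].$$
If $g(W)$ is replaced by $(V-\mu_\nu)/v_\nu$, the right side becomes $\E(1/v_\nu)$. The two variables agree unless $|V|\ge\Gamma/2$, an event of probability at most $Ce^{-\Gamma^2/16}$. As $|g|\le C\Gamma$, Cauchy--Schwarz bounds the error.
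\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stam}, lower bound]
It suffices to treat $\theta=0$. Let $N$ be a large prime and $\chi$ the Legendre symbol modulo $N$. For a small constant $\sigma$ and a large constant $C_1$, put
$$\Gamma=C_1\sqrt{\log N},\qquad q=\Big(\frac{\sigma}{N\Gamma}\Big)^k,\qquad s_n=\chi(n)1_{\{n>4N\}}.$$
Let $I,I'$ be independent. Each equals $0$ with probability $1-q$, and is otherwise uniform on $\{2N+1,\ldots,3N\}$. Thus $I+I'>4N$ exactly when both are nonzero. Given $(I,I')$, let $(\xi,\zeta)$ have density
$$\varphi(x)\varphi(y)\big(1+s_{I+I'}\sgn(xy)\big),$$
and define
$$S=\Gamma I/a+\sigma\xi,\qquad T=\Gamma I'/b+\sigma\zeta.$$
The variable $\xi$ is standard normal and independent of $I$. Hence $\|S\|_k\le\sigma(3/a+\|\xi\|_k)$ and $J(X)\le J(\sigma\xi+Z_1)=1/(1+\sigma^2)$. The corresponding bounds hold for $T$ and $Y$, so the moment condition is met if $\sigma$ is small.

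For indicator functions $f,g$,
$$\cov\big(f(I,\xi),g(I',\zeta)\big)=\frac{q^2}{N^2}\sum_{i,j=2N+1}^{3N}\chi(i+j)f_ig_j,$$
where $f_i=\E f(i,\xi)\sgn\xi$ and $g_j=\E g(j,\zeta)\sgn\zeta$ lie in $[-1,1]$. The matrix $(\chi(i+j))$ has operator norm $\sqrt N$, since the nonzero Gauss sums have that modulus. Therefore
$$\alpha(S,T)\le q^2N^{-1/2}.$$

Now apply Lemma \ref{lem:bumps} with $\nu=I+I'$. We have
$$\var(V\mid\nu)=1+\sigma^2+\frac{4ab\sigma^2}{\pi}s_\nu.$$
When $I$ and $I'$ are both nonzero, $\nu$ is uniform modulo $N$. So $s_\nu$ takes each of the values $\pm1$ with probability $q^2(N-1)/(2N)$. Strict convexity of $1/v$ gives
$$J(W)\ge\frac1{1+\sigma^2}+cq^2-Ce^{-c\Gamma^2}.$$
For large $C_1$ the last term is $o(q^2)$, and so $-\delta_J\ge cq^2$.

Finally, let $N$ be the least odd prime with $q^2N^{-1/2}\le\eps$. By Bertrand's postulate, $\eps\asymp N^{-2k-1/2}(\log N)^{-k}$. Hence $\log N\asymp\ell$, and
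$$q^2\asymp N^{-2k}\ell^{-k}\asymp(\eps\ell^k)^{\gamma}\ell^{-k}=\eta.\qedhere$$
\end{proof}

Taking $q=1$ in this construction gives $\alpha(S,T)\le N^{-1/2}$ and $-\delta_J\ge c$. So the moment bound in Theorem \ref{thm:stam} cannot simply be dropped.

\begin{proof}[Proof of Theorem \ref{thm:shannon}, lower bound]
Let $E$ be an event of probability $\eps$, and put $S=4\sqrt\ell\,1_E/a$ and $T=-4\sqrt\ell\,1_E/b$. This pair lies in $\M$ for small $\eps$, and $W=Z$. Now $h(X)-h(Z)$ is the mutual information between $1_E$ and $X$. Thresholding $X$ at $2\sqrt\ell/a$ recovers $1_E$ with error probability at most $\eps^2$. Writing $H_2$ for binary entropy, Fano's inequality gives
$$h(X)-h(Z)\ge H_2(\eps)-H_2(\eps^2)\ge\eps\ell/2.$$
The same holds for $Y$, so $-\delta_h\ge\eps\ell/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
For the upper bound we may assume that $\beta$ is small, since $J(W)\le1$. Put $\eps=\beta$. The law of $(S,T)$ is within total variation distance $\beta$ of the product of its marginals, and in particular $\alpha(S,T)\le\beta$. In \eqref{eq:dual} take $A=\{|\rho_X|\le\lambda_*\}$ and $A'=\R$. The double integral is bounded by $2\lambda_*$ and has mean zero under the product law, so
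$$\E[|m_1|;|\rho_X|\le\lambda_*]\le4\lambda_*\beta.$$
By \eqref{eq:trunc}, $\E m_1^2\le C\beta\ell$, and likewise for $m_2$. Now apply \eqref{eq:basic} with $\theta=0$. None of these steps uses a moment bound.

For the lower bound, take finite partitions $(A_i)$ and $(B_j)$ with positive probabilities $p_i$ and $q_j$, and put $f_{ij}=\pr(A_i\cap B_j)/(p_iq_j)$. Let $I,I'$ be the indices of the atoms which occur. From $U_1$ generate a copy $I^*$ of $I$ and an independent standard normal $\xi$. From $U_2$ generate a standard normal $\zeta$. Set $\Pi=(I,I^*)$ if $\xi>0$, and $\Pi=(I^*,I)$ otherwise.

Then $\Pi$ is independent of $\xi$. However, given $\Pi=(i,i')$ and $I'=j$, the density of $\xi$ is $\varphi(x)(1+\vartheta\sgn x)$, where $\vartheta=(f_{ij}-f_{i'j})/(f_{ij}+f_{i'j})$. By Jensen's inequality,
$$\E|\vartheta|=\tfrac12\sum_{i,i',j}p_ip_{i'}q_j|f_{ij}-f_{i'j}|\ge\tfrac12\sum_{i,j}p_iq_j|f_{ij}-1|.$$
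Choose integer labels $n_1(\Pi)$ and $n_2(I')$ whose sum $\nu$ determines $(\Pi,I')$, and put
$$S=\Gamma n_1(\Pi)/a+\xi,\qquad T=\Gamma n_2(I')/b+\zeta.$$
Then $J(X),J(Y)\le1/2$, whereas in Lemma \ref{lem:bumps} we have $\var(V\mid\nu)=2-2a^2\vartheta^2/\pi$. Since $1/(2-x)\ge1/2+x/4$ for $0\le x<2$,
$$-\delta_J\ge\frac{a^2}{2\pi}\big(\E|\vartheta|\big)^2-Ce^{-c\Gamma^2}.$$
Let $\Gamma\to\infty$ and take the supremum over partitions.
\end{proof}

\end{document}
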